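\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\best}{\hat{\theta}}

\begin{document}

\title{A Short Proof of the Price of Anarchy Bounds for Symmetric Parallel Relay Networks with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source with full bargaining power which pays $n$ parallel relays to forward a fixed traffic rate. The relays have the same convex cost function and independent, identically distributed private types. Under three conditions on the virtual cost, Xiao and Yeh bounded the price of anarchy of this game by the ratio of the largest to the smallest marginal cost, and by $n$ when marginal costs are concave. We give a short, self-contained proof of both bounds. It uses only two of the conditions: the information rent is concave in the rate, and the marginal rent is nonincreasing in the type. One comparison, with the allocation which sends all traffic through the best relay, replaces the Kuhn-Tucker analysis and the induction over relays. The bounds hold for every minimizer of the virtual cost, and hence almost surely in every equilibrium. We also correct the equality case: for $n\ge 2$, the constant $n$ is best possible but is never attained.
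\end{abstract}

\section{Introduction}

A network which relies on selfish nodes must pay them for their service, and the routing which minimizes payments need not minimize the cost of carrying the traffic. The price of anarchy measures the resulting loss. For selfish routing, it was studied in \cite{RT02}. In \cite{XiYeh}, the authors consider a pricing game among $n$ parallel relays with complete information. They show that an inefficient equilibrium gives all traffic to one relay, and that the price of anarchy is $n$ when marginal costs are concave.

When costs are private, the choice of a contract is a problem of mechanism design. In \cite{Myerson}, Myerson reduces the design of an optimal auction to the optimization of virtual values. In \cite{DS89}, the authors characterize optimal procurement from several suppliers, and in \cite{MR95}, the authors show that private information can bias a buyer toward a single supplier. The efficiency loss of revenue-optimal auctions is analyzed in \cite{AGM09,AH10}.

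Xiao and Yeh \cite{XiaoYeh} bring these questions to parallel relay networks. Their main result \cite[Theorem 9]{XiaoYeh} concerns a symmetric network in which an inelastic source may offer any contract. Under three conditions on the virtual cost, it bounds the price of anarchy by the ratio of the extreme marginal costs, and by $n$ if marginal costs are concave. Their proof first derives virtual costs from first and second-order conditions on the relays' reports. It then compares the equilibrium and efficient rates for pairs of relays through the Kuhn-Tucker conditions, and inducts over the relays using a nested minimization. This shows that the equilibrium costs no more than using the best relay alone. We know of no other proof of the result.

In this work, we obtain the same inequality by a subtraction. Virtual cost is true cost plus information rent. Compared with using the best relay alone, the source's allocation has no larger virtual cost, since it is a minimizer. It has no smaller rent, since the rent is concave in the rate and is least for the best type. Its true cost is therefore no larger. This step is our contribution. It needs no optimality conditions, no ordering of the rates and no induction, and it does not use the first of the three conditions in \cite{XiaoYeh}. The remaining ingredients are known, and we prove them in full. The reduction to virtual costs is Myerson's argument, which lets us avoid differentiating the contract. The estimate for a single relay is a compressed form of those in \cite{XiYeh} and \cite[Theorems 4 and 5]{XiaoYeh}.

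Two points in the original statement need correction. First, an equilibrium is determined only up to a null set of types, so statements about its allocation hold almost surely. Second, the bound $n$ is said in \cite{XiaoYeh} to be attained exactly when marginal costs are linear and all types agree. We show that under the hypotheses of the theorem it is never attained for $n\ge2$, although no smaller constant is valid.

\section{Network Model}

\subsection{Network Traffic Allocation}

We use the model of \cite{XiaoYeh}. A source has traffic of rate $r_s>0$, and reaches its destination through $n$ parallel relays. It sends rate $r_i$ through relay $i$ and withholds rate $r_0$. Let $R$ be the set of vectors $\br=(r_0,\ldots,r_n)\ge 0$ with sum $r_s$. For an \emph{inelastic} source, $R$ is further restricted by $r_0=0$. An \emph{elastic} source suffers a continuous loss $C_s(r_0)$, where $C_s(0)=0$. Sums over $i$ run from $1$ to $n$.

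\subsection{Cost Function and Virtual Cost Function}

Relay $i$ has a private type $\theta_i\in[\lo_i,\hi_i]$ with distribution function $F_i$ and positive density $f_i$. The types are independent, as is implicit in \cite{XiaoYeh}. We write $\bt=(\theta_i,\bt_{-i})$ for the type vector and $E_{-i}$ for the expectation over $\bt_{-i}$.

The cost $C_i(\theta,r)$ of forwarding rate $r\in[0,r_s]$ is twice continuously differentiable, with $C_i(\theta,0)=0$. It is strictly increasing and strictly convex in $r$, and strictly decreasing in $\theta$ for $r>0$. The marginal cost $c_i\triangleq\partial C_i/\partial r$ is nonincreasing in $\theta$. It follows that $D_i\triangleq-\partial C_i/\partial\theta$ is bounded, vanishes at $r=0$, and is nondecreasing in $r$.

With $h_i\triangleq(1-F_i)/f_i$, the \emph{information rent} and the \emph{virtual cost} are
\begin{equation*}
X_i(\theta,r)\triangleq h_i(\theta)D_i(\theta,r),\qquad J_i\triangleq C_i+X_i .
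\end{equation*}
Their expectations are finite, since $Eh_i(\theta_i)=\int(1-F_i)\le\hi_i-\lo_i$. The total virtual cost and its set of minimizers are
\begin{align*}
G(\bt,\br)&\triangleq C_s(r_0)+\sum_iJ_i(\theta_i,r_i),\\
R^J(\bt)&\triangleq\arg\min_{\br\in R}G(\bt,\br).
\end{align*}

\subsection{Game Structure}

The source announces a contract, which turns the relays' signals into rates and payments. Together with the relays' strategies, this gives an \emph{outcome}: Borel maps $\br(\bt)\in R$ and $\mathbf{t}(\bt)\in\mathbb{R}_+^n$, with each $E_{-i}t_i$ finite. Relay $i$ of type $y$ which behaves like type $z$ has expected utility
\begin{equation*}
U_i(y,z)\triangleq E_{-i}\{t_i(z,\bt_{-i})-C_i(y,r_i(z,\bt_{-i}))\}.
\end{equation*}
A relay can always imitate another type or quit. Hence, if the relays play best responses, the outcome satisfies
\begin{equation}
U_i(y,y)\ge\max\{U_i(y,z),0\}\quad\text{for all }i,y,z.
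\label{eq:adm}
\end{equation}
We call such an outcome \emph{admissible}. Conversely, an admissible outcome is itself a contract under which the relays are willing to participate and report their types. This is the revelation principle \cite{Myerson}.

\begin{definition}
An equilibrium of the game with full source bargaining power is an admissible outcome which minimizes the source's expected loss
\begin{equation*}
L(\br,\mathbf{t})\triangleq E\Big\{C_s(r_0(\bt))+\sum_it_i(\bt)\Big\}
\end{equation*}
among all admissible outcomes.
\end{definition}

This is the optimization problem which describes the Bayesian Nash equilibria in \cite[Section IV-B]{XiaoYeh}.\footnote{The source's deviations are subject to the relays' constraints \eqref{eq:adm}. Without them, the source would simply pay nothing.}

\section{Games with Full Source Bargaining Power}

\subsection{Games with Incomplete Information}

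We first record the reduction to virtual costs. It does not require symmetry, and the source may be elastic.

\begin{theorem}
\label{thm:virtual}
Suppose that $\partial J_i/\partial r$ is nonincreasing in $\theta$ for each $i$. Then an equilibrium exists, and every equilibrium satisfies $\br(\bt)\in R^J(\bt)$ for almost every $\bt$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The word ``almost'' cannot be removed. For $n\ge2$, the allocation at a single type vector can be changed at will without affecting $L$ or any $U_i$.

\subsection{Efficiency Analysis}

We now take the source to be inelastic and the network to be symmetric, so that $C_i=C$ and $F_i=F$ for all $i$. We drop the relay index from all functions and from the type interval.

\begin{definition}
The price of anarchy at the type vector $\bt$ is
\begin{equation*}
\rho(\bt)\triangleq\frac{\max_{\br\in R^J(\bt)}\sum_iC(\theta_i,r_i)}{\min_{\br\in R}\sum_iC(\theta_i,r_i)}.
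\end{equation*}
\end{definition}

This is the quantity bounded in the proof in \cite{XiaoYeh}. Its relation to equilibria is part of the following theorem.

\begin{theorem}
\label{thm:main}
In the symmetric game with an inelastic source, suppose that
\begin{enumerate}
\item[(A)] $X(\theta,r)$ is concave in $r$, and
\item[(B)] $\partial X(\theta,r)/\partial r$ is nonincreasing in $\theta$.
\end{enumerate}
Then an equilibrium exists, and every equilibrium costs at most $\rho(\bt)$ times the social optimum for almost every $\bt$. For every $\bt$, with $\best\triangleq\max_i\theta_i$,
\begin{equation}
\rho(\bt)\le\frac{C(\best,r_s)}{n\,C(\best,r_s/n)}.
\label{eq:main}
\end{equation}
In particular:
\begin{enumerate}
\item if $c(\theta,r)$ is concave in $r$, then $\rho(\bt)\le n$;
\item if $c(\lo,r_s)\le k\,c(\hi,0)$, then $\rho(\bt)\le k$.
\end{enumerate}
\end{theorem}

Conditions (A) and (B) are conditions (ii) and (iii) of \cite[Theorem 9]{XiaoYeh}. Condition (i) there, that $J$ be convex in $r$ and decreasing in $\theta$, is not assumed.

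\begin{proof}
By (B), $\partial J/\partial r=c+\partial X/\partial r$ is nonincreasing in $\theta$, so Theorem~\ref{thm:virtual} gives the claims about equilibria.

Let $\br\in R^J(\bt)$. Sending all traffic through a relay of type $\best$ is feasible, so
\begin{equation}
\sum_iJ(\theta_i,r_i)\le J(\best,r_s).
\label{eq:J}
\end{equation}
Since $X(\cdot,0)=0$, (B) and then (A) give $X(\theta_i,r_i)\ge X(\best,r_i)\ge(r_i/r_s)X(\best,r_s)$. Thus
\begin{equation}
\sum_iX(\theta_i,r_i)\ge X(\best,r_s).
\label{eq:X}
\end{equation}
Subtracting \eqref{eq:X} from \eqref{eq:J}, we obtain
\begin{equation}
\sum_iC(\theta_i,r_i)\le C(\best,r_s).
\label{eq:upper}
\end{equation}
On the other hand, $C$ is nonincreasing in $\theta$ and convex in $r$, so every $\br\in R$ satisfies
\begin{equation}
\sum_iC(\theta_i,r_i)\ge\sum_iC(\best,r_i)\ge n\,C(\best,r_s/n).
\label{eq:lower}
\end{equation}
This proves \eqref{eq:main}.

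The right side of \eqref{eq:main} equals
\begin{equation*}
\int_0^{r_s}c(\best,v)\,dv\Big/\int_0^{r_s}c(\best,v/n)\,dv,
\end{equation*}
and it remains to compare the integrands. In case 1), concavity gives
\begin{equation}
c(\best,v/n)\ge\tfrac1n\,c(\best,v)+\big(1-\tfrac1n\big)c(\best,0),
\label{eq:concave}
\end{equation}
and the last term is nonnegative. In case 2), monotonicity gives $c(\best,v)\le c(\lo,r_s)\le k\,c(\hi,0)\le k\,c(\best,v/n)$.
\end{proof}

\subsection{Tightness and Role of the Assumptions}

The proof of the bounds does not depend on this subsection. We first settle the equality case, which is trivial for $n=1$.

\begin{theorem}
\label{thm:tight}
Let $n\ge2$. Under the hypotheses of Theorem~\ref{thm:main}, case 1), $\rho(\bt)<n$ for every $\bt$. For each $\delta>0$, there is a game satisfying these hypotheses in which $\rho(\bt)>n-\delta$ with positive probability.
\end{theorem}

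\begin{proof}
Suppose $\rho(\bt)=n$. Then \eqref{eq:concave} forces $c(\best,0)=0$, and \eqref{eq:lower} is tight at the social optimum. By strict convexity, the optimal rates are all $r_s/n$, and by strict monotonicity, the types are all $\best$. The slope of $X(\best,\cdot)$ at $0$ is $-h(\best)\,\partial c(\best,0)/\partial\theta$. This is zero: either $\best=\hi$ and $h(\best)=0$, or the nonnegative, nonincreasing function $c(\cdot,0)$ vanishes on $[\best,\hi]$. A nonnegative concave function with value and slope zero at $0$ is identically zero. Hence $J(\best,\cdot)=C(\best,\cdot)$ and $\rho(\bt)=1$, a contradiction.

For the second claim, let $r_s=1$ and $0<\epsilon\le1/6$. On the type interval $[0,1]$, take
\begin{equation}
C(\theta,r)=\frac{r^2}{2}+\epsilon(2-\theta)r,\quad
F(\theta)=\frac{\theta}{1+\epsilon^{-2}(1-\theta)}.
\label{eq:example}
\end{equation}
Then $h(\theta)=(1-\theta)+\epsilon^{-2}(1-\theta)^2$ and $X=\epsilon h(\theta)r$, so the hypotheses hold. Moreover,
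\begin{equation*}
\partial J/\partial r=r+\epsilon(3-2\theta)+(1-\theta)^2/\epsilon .
\end{equation*}
If $\theta_1\ge3/4$ and all other types are at most $1/2$, then relay 1 has the smallest marginal virtual cost at all rates, since $3/(16\epsilon)>1$. It therefore carries all the traffic, at a cost of at least $1/2$. The equal split costs at most $1/(2n)+2\epsilon$. Thus $\rho(\bt)\ge n/(1+4n\epsilon)$, which tends to $n$ as $\epsilon\to0$.
\end{proof}

The game \eqref{eq:example} satisfies all three conditions of \cite{XiaoYeh} and has affine marginal cost. When the types agree, however, strict convexity of $J$ gives the equal split, and $\rho=1$. So the equality clause of \cite[Theorem 9]{XiaoYeh} is false if ``linear'' means affine. If it means proportional to $r$, the clause holds only vacuously: \cite{XiaoYeh} assumes $c>0$, and equality never occurs.

Next, the cost $(e^r-1)/\theta$ with uniform types, which is offered as an example in \cite{XiaoYeh}, violates (A) because its rent is convex in $r$. The same comparison still covers it. Suppose that $C(\theta,r)=\gamma(\theta)K(r)$ with $\gamma>0$, so that $J=w(\theta)C$ with $w=1-h\gamma'/\gamma\ge1$. If $w$ is nonincreasing, then Theorem~\ref{thm:virtual} applies, and for $\br\in R^J(\bt)$, \eqref{eq:J} gives
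\begin{equation*}
w(\best)\sum_iC(\theta_i,r_i)\le\sum_iJ(\theta_i,r_i)\le w(\best)C(\best,r_s).
\end{equation*}
This is \eqref{eq:upper}, so the conclusions of Theorem~\ref{thm:main} hold. For the example, with types uniform on $[\lo,1]$ and $\lo>0$, we have $w=1/\theta$.

Finally, \cite[Theorem 8]{XiaoYeh} states the reduction to virtual costs without the hypothesis of Theorem~\ref{thm:virtual}. As in \cite{Myerson}, some such hypothesis is needed. Take two relays, an inelastic source with $r_s=2$, and $C=r^2/2+(2-\theta)r$. Let the density be $3/2$ on $[0,1/2)$ and $1/2$ on $[1/2,1]$. Then $J=r^2/2+\psi(\theta)r$, where $\psi$ equals $8/3-2\theta$ and $3-2\theta$ on the two intervals. The unique minimizer has $r_1=1+(\psi(\theta_2)-\psi(\theta_1))/2$, so $E_{-1}r_1$ drops by $1/6$ at $\theta_1=1/2$. But adding \eqref{eq:adm} for $(y,z)$ and $(z,y)$ shows that $E_{-1}r_1$ is nondecreasing in every admissible outcome. Thus no admissible outcome lies in $R^J(\bt)$ almost surely.

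\section{Conclusion}

We gave a short proof of the efficiency bounds of Xiao and Yeh for a symmetric relay network with an inelastic source and full source bargaining power. When the information rent is concave in the rate and the marginal rent is nonincreasing in the type, splitting the traffic cannot lower the total rent. The source therefore splits its traffic only when this does not raise the true cost, and both bounds follow. For concave marginal costs and $n\ge2$, we showed that the bound $n$ is strict and cannot be improved.

\section{Appendix}

\emph{Proof of Theorem~\ref{thm:virtual}:} We follow the method of \cite{Myerson}. For any Borel allocation rule $\br(\cdot)$, define the payments
\begin{equation*}
t_i^0(\bt)\triangleq C_i(\theta_i,r_i(\bt))+\int_{\lo_i}^{\theta_i}D_i(u,r_i(u,\bt_{-i}))\,du .
\end{equation*}
Since $\Pr\{\theta_i\ge u\}=h_i(u)f_i(u)$, Fubini's theorem shows that the integral has expectation $EX_i(\theta_i,r_i(\bt))$. Hence
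\begin{equation}
L(\br,\mathbf{t}^0)=E\,G(\bt,\br(\bt)).
\label{eq:identity}
\end{equation}

We first show that an admissible outcome $(\br,\mathbf{t})$ pays at least as much as $\mathbf{t}^0$ in expectation. Let $V(y)\triangleq U_i(y,y)$, and abbreviate $r_i(z,\bt_{-i})$ to $r_i(z)$. For $y>z$, \eqref{eq:adm} gives
\begin{equation*}
V(y)-V(z)\ge E_{-i}\{C_i(z,r_i(z))-C_i(y,r_i(z))\}\ge0 .
\end{equation*}
So $V$ is nondecreasing, and by bounded convergence, $V'(z)\ge E_{-i}D_i(z,r_i(z))$ wherever $V'$ exists. A nondecreasing function is differentiable almost everywhere, and its increment is at least the integral of its derivative. As $V(\lo_i)\ge0$, we get $V(y)\ge\int_{\lo_i}^yE_{-i}D_i(u,r_i(u))\,du$, that is, $E_{-i}t_i\ge E_{-i}t_i^0$. By \eqref{eq:identity},
\begin{equation}
L(\br,\mathbf{t})\ge E\,G(\bt,\br(\bt))\ge E\min_{\bp\in R}G(\bt,\bp).
\label{eq:bound}
\end{equation}

We next show that this bound is attained. Let $\br(\bt)$ be the lexicographically least point of the compact set $R^J(\bt)$.\footnote{This rule is Borel by the measurable maximum theorem \cite[Theorem 18.19]{AB06}. If a function measurable in $\bt$ and continuous in $\br$ is minimized over a nonempty compact set depending measurably on $\bt$, then the minimizers again form such a set. Apply this to $G$, and then to each coordinate in turn.} Fix $i$ and $\bt_{-i}$, and suppress $\bt_{-i}$. The usual exchange argument \cite{Topkis} shows that $r_i(\cdot)$ is nondecreasing. Indeed, let $y<z$, $\bp=\br(y)$ and $\bq=\br(z)$, and suppose $p_i>q_i$. By hypothesis, $J_i(y,\cdot)-J_i(z,\cdot)$ is nondecreasing, so
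\begin{equation*}
0\ge G(y,\bp)-G(y,\bq)\ge G(z,\bp)-G(z,\bq)\ge0 .
\end{equation*}
Thus $\bp$ and $\bq$ are minimizers at both $y$ and $z$, and the tie-breaking rule gives $\bp=\bq$, a contradiction.

Under the payments $\mathbf{t}^0$, a truthful relay has nonnegative utility because $D_i\ge0$. For any $y$ and $z$, the advantage to type $y$ of reporting $y$ rather than $z$ is
\begin{equation*}
\int_z^y\big[D_i(u,r_i(u))-D_i(u,r_i(z))\big]\,du .
\end{equation*}
This is nonnegative for both $y>z$ and $y<z$, since $r_i(\cdot)$ and $D_i(u,\cdot)$ are nondecreasing. So $(\br,\mathbf{t}^0)$ is admissible, and by \eqref{eq:identity} it attains the bound \eqref{eq:bound}.

Therefore an equilibrium exists, and both inequalities in \eqref{eq:bound} are tight for every equilibrium. Equality in the second means that $\br(\bt)\in R^J(\bt)$ almost surely. \hfill$\square$

\end{document}
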